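\documentclass{article}
\usepackage{bm,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\newcommand{\xa}{\bm a}
\newcommand{\xb}{\bm b}
\newcommand{\xp}{\bm p}
\newcommand{\xu}{\bm u}
\newcommand{\xv}{\bm v}
\newcommand{\xo}{\bm o}
\newcommand{\xC}{\bm C}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{asum}{Assumption}

\begin{document}
\title{A $(1+\sqrt2)$-approximation list scheduling algorithm for
single-machine scheduling with a non-renewable resource and weights
proportional to resource requirements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider minimizing the total weighted completion time on a single machine
with one non-renewable resource, where the weights of the jobs are
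proportional to their resource requirements. Hashimoto and Mizuno give a list
scheduling algorithm with ratio 3 whose job order does not depend on the
resource supplies. We construct, in $O(n\log n)$ time, a supply-independent
order with ratio $1+\sqrt2<2.415$. We also prove that no deterministic
supply-independent ordering rule has a smaller ratio, whatever its running
time, even if there are at most two supplies.
\end{abstract}

\section{Introduction}
This paper determines how well a job order fixed in advance can perform in the
single-machine scheduling problem with a non-renewable resource (NR-SSP), when
weights are proportional to resource requirements. We call an order
\emph{supply-independent} if it is chosen from the job data alone. Such an
order keeps its guarantee when deliveries are delayed, split, or announced
late. \citet{HM22} construct a supply-independent order with approximation
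ratio 3, and show that their algorithm does no better. We lower the ratio to
$1+\sqrt2$ and prove a matching lower bound for every deterministic
supply-independent rule. The lower bound does not concern randomized rules or
algorithms that use the supplies to choose the order.

In NR-SSP, one machine processes the jobs of $N=\{1,\dots,n\}$ one at a time
and without preemption. Job $j$ has processing time $p_j>0$ and weight
$w_j>0$, and it takes $a_j>0$ units of the resource from stock when it starts.
Amounts $b_1,\dots,b_q>0$ are delivered at times $0\le u_1<\dots<u_q$. Thus
the completion times $C_j\ge p_j$ must satisfy
\begin{equation}\label{eq:balance}
 \sum_{j:C_j-p_j\le T}a_j\le B(T):=\sum_{\ell:u_\ell\le T}b_\ell
 \qquad(T\ge0),
\end{equation}
and we minimize $\sum_jw_jC_j$. After scaling the weights, our case is
$1|nr=1,a_j=w_j|\sum w_jC_j$ in the notation of \citet{GLLR79}.

We next recall the results on special cases. For $a_j=w_j=1$, \citet{BKO24}
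prove strong NP-hardness and show that shortest processing time first has ratio
$3/2$. For $p_j=a_j=w_j$, \citet{GK19} obtain ratio 2. For $p_j=1$ and
$a_j=w_j$, \citet{GK20} prove that the order of non-increasing weights has
ratio at most 3, and \citet{HM21} reduce this bound to 2. For arbitrary
processing times the closest work is \citet{HM22}, and we know of no earlier
supply-independent order with a ratio below 3.

Other variants of NR-SSP have approximation schemes when the supplies are
known. Examples with the objective $\sum w_jC_j$ are the FPTAS of
\citet{Kis15} for $q=2$, the PTAS of \citet{GK19} for $w_j=p_j$ and constant
$q$, and the PTAS of \citet{BKO24} for $p_j=0$.

Orders that must work in an unknown environment have also been studied.
\citet{ELM12} show that 4 is the best deterministic ratio for $\sum w_jC_j$ on
a machine with unknown speed changes and breakdowns. For NR-SSP with $p_j=0$,
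arbitrary weights and unknown supply times, \citet{BKO24} obtain ratio
$4+\epsilon$ and a lower bound of 4. In our problem the order has to control
two kinds of delay at once: waiting for the machine and waiting for the
resource.

\section{Algorithms for NR-SSP}
An instance is written $S=\langle\xp,\xa,\xu,\xb\rangle$, and the cost of a
schedule $\xC$ is $f_S(\xC)=\sum_ja_jC_j$. We call $a_j$ the weight of job $j$,
and write $a(X)=\sum_{j\in X}a_j$ and $z^+=\max\{z,0\}$. We make two
assumptions. The first is necessary for feasibility, and the second is achieved
by sorting.
\begin{asum}
$b_1+\dots+b_q\ge a(N)$.
\end{asum}
\begin{asum}\label{as:sort}
$p_1/a_1\ge p_2/a_2\ge\dots\ge p_n/a_n$.
\end{asum}
Throughout the paper,
\[
 \gamma=\sqrt2,\qquad \rho=1+\gamma,\qquad \mu=1-1/\gamma=0.2928\ldots
\]
These constants satisfy $\gamma\mu=\gamma-1$, $\gamma(\gamma-1)=2\mu$ and
$1/\gamma-(\gamma-1)=\mu$.

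Algorithm~\ref{alg:order} builds an order $\xo$ from its end. To \emph{place} a
job means to delete it from the set $U$ of unplaced jobs and to put it at the
front of the current list. Hence job $k$ follows job $j$ in $\xo$ exactly when
$k$ is placed earlier than $j$. Algorithm~\ref{alg:list} is ordinary list
scheduling.

\begin{algorithm}[H]
\caption{A supply-independent job order}\label{alg:order}
\begin{algorithmic}[1]
\Require $\xa,\xp$ satisfying Assumption~\ref{as:sort}
\Ensure an order $\xo=(o(1),\dots,o(n))$
\State $U\gets N$, \ $g\gets0$, \ $\xo\gets$ the empty list
\For{$t=1$ to $n$} \Comment{stage $t$}
 \If{$t\notin U$}
  \State $g\gets g-a_t$
 \Else
  \While{$a_t>\gamma\max\{g,\ \min_{k\in U}a_k\}$}\label{line:test}
   \State place a job $k\in U$ of minimum weight \Comment{a filler}
   \State $g\gets g+a_k$
  \EndWhile
  \State place job $t$ \Comment{the target}
 \EndIf
\EndFor
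\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{List scheduling}\label{alg:list}
\begin{algorithmic}[1]
\Require an instance $S$ and an order $\xo$
\Ensure a schedule $\xC^{\xo}(S)$
\State $T'\gets0$
\For{$l=1$ to $n$}
 \State $C^{\xo}_{o(l)}\gets
   \min\{T\ge T'\mid B(T)\ge a_{o(1)}+\dots+a_{o(l)}\}+p_{o(l)}$
 \State $T'\gets C^{\xo}_{o(l)}$
\EndFor
\end{algorithmic}
\end{algorithm}

Without fillers, Algorithm~\ref{alg:order} would return the order of
\citet{Smith56}. The idea of building the list backwards and holding back a job
that is too heavy is due to \citet{BKO24}, and it is also used by \citet{HM22}.
Their rules compare the job with the total weight already placed, and meanwhile
choose among the eligible jobs by a ratio. Our rule compares it only with the
weight $g$ placed out of turn, and meanwhile places the lightest jobs.

\section{Main results for Algorithms 1 and 2}
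Let $\xC^*(S)$ denote an optimal schedule for $S$. It may depend on all the
data, including the supplies.

\begin{thm}\label{thm:main}
Algorithm~\ref{alg:order} computes an order $\xo$ from $\xa$ and $\xp$ with
$O(n\log n)$ arithmetic operations and comparisons. For every feasible instance
$S$ of $1|nr=1,a_j=w_j|\sum w_jC_j$ with these jobs,
\[
 f_S(\xC^{\xo}(S))\le(1+\sqrt2)\,f_S(\xC^*(S)).
\]
\end{thm}

\begin{thm}\label{thm:lower}
For every $\epsilon>0$ there is a set of jobs with $w_j=a_j$ that has the
following property. For every order $\xo$ of these jobs, there are supplies
with $q\le2$ such that the resulting instance $S$ is feasible and
\[
 f_S(\xC^{\xo}(S))>(1+\sqrt2-\epsilon)\,f_S(\xC^*(S)).
\]
\end{thm}

Thus the best ratio of a deterministic supply-independent order for this
problem is exactly $1+\sqrt2$.

Theorem~\ref{thm:main} follows from the next three theorems. Until the proof of
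Theorem~\ref{thm:lower}, we fix an instance $S$, the output $\xo$ of
Algorithm~\ref{alg:order}, and the job order $\pi$ of $\xC^*(S)$. Let $x_j$ and
$y_j$ be the total weights of the jobs that follow $j$ in $\pi$ and in $\xo$,
respectively; job $j$ itself is not counted. For $\xv\in\mathbb R^n_{\ge0}$,
define
\begin{align*}
 \Phi(\xv)&=\sum_{l\in N}a_l\max_{j:y_j\ge y_l}
  \Bigl\{\sum_{k:x_k>y_j}v_k+\sum_{k:y_l\le y_k\le y_j}v_k\Bigr\},\\
 \Phi^*(\xv)&=\sum_{k\in N}v_k(x_k+a_k).
\end{align*}
These are the costs of $\xo$ and $\pi$ when the processing times are $\xv$ and
the resource arrives just in time for $\pi$ to run without idling. Let
$\xa^{(i)}=(a_1,\dots,a_i,0,\dots,0)$.

\begin{thm}\label{thm:reduce}
If $\Phi(\xa^{(i)})\le\rho\,\Phi^*(\xa^{(i)})$ for every $i\in N$, then
$f_S(\xC^{\xo}(S))\le\rho f_S(\xC^*(S))$.
\end{thm}

Now fix $i\in\{0,1,\dots,n\}$ and put $H=\{1,\dots,i\}$. For $j\in N$, let
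$g_j$ be the total weight of the jobs outside $H$ that follow $j$ in $\xo$, and
put
\[
 L_j=\{k\in H\mid x_k\le y_j\},\qquad
 \Delta_j=a(\{k\in H\mid y_k\le y_j\})-a(L_j).
\]
For $j\in H$, put
\[
 \phi_j=(g_j-a_j+\Delta_j)^+,\qquad
 E_j=\Delta_j^+\,(a_j-\gamma\phi_j)^+,\qquad
 \delta_j=a_jg_j+E_j-\gamma a_j^2.
\]
The term $a_jg_j$ is the delay cost that $j$ imposes on jobs outside $H$, and
$E_j$ will bound a part of the cost of idle time. For $K\subseteq H$, let
\[
 P(K)=\sum_{j,k\in K,\ j<k}a_ja_k,\qquad
 Z(K)=\sum_{j\in K}\delta_j-(\gamma-1)P(K).
\]

\begin{thm}\label{thm:excess}
For every $i\in N$, $\ \Phi(\xa^{(i)})-\rho\,\Phi^*(\xa^{(i)})\le Z(H)$.
\end{thm}

\begin{thm}\label{thm:charge}
For every $i\in N$, $\ Z(H)\le0$.
\end{thm}

The proofs of these three theorems use the following properties of $\xo$.

\begin{thm}\label{thm:prop}
Let $0\le i\le n$ and $H=\{1,\dots,i\}$.
\begin{itemize}
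\item[(i)] If $j\notin H$, $X\subseteq N\setminus H$ and $a(X)>g_j$, then
$a_j\le\gamma\,a(X)$.
\item[(ii)] Suppose that a stage $t\le i$ places at least one filler. Let $c$
be the weight of its last filler, and let $F$ be the set of its fillers that
belong to $H$. Then every job placed later than $t$ has weight at least $c$,
and
\[
 c<a_t/\gamma,\qquad g_j<a_t/\gamma\ \ (j\in F),\qquad
 g_t+a(F)<a_t/\gamma+c.
\]
\end{itemize}
\end{thm}

\section{Proof of Theorem \ref{thm:prop}}
Jobs $1,\dots,t-1$ are all placed before stage $t$ begins. A filler of stage
$t$ is lighter than job $t$, so its index exceeds $t$. By induction, whenever
line~\ref{line:test} is tested in stage $t$,
\begin{equation}\label{eq:inv}
 g\text{ is the total weight of the placed jobs with index greater than }t.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:prop}]
(i) Consider the moment just before $j$ is placed. The placed jobs outside $H$
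have total weight $g_j<a(X)$. Hence $X$ contains an unplaced job, and
$\min_{k\in U}a_k\le a(X)$. If $j$ is a filler, this gives $a_j\le a(X)$.
Otherwise $j$ is the target of stage $j>i$, and \eqref{eq:inv} gives
$g\le g_j<a(X)$. The test in line~\ref{line:test} has just failed, so
$a_j\le\gamma\max\{g,\min_{k\in U}a_k\}\le\gamma\,a(X)$.

(ii) A filler is a lightest unplaced job, which proves the first assertion.
Just before a filler $j$ of stage $t$ is placed, we have
$\max\{g,a_j\}<a_t/\gamma$. Every job outside $H$ has index greater than $t$,
so $g_j\le g$ by \eqref{eq:inv}. This proves the first two inequalities. After
the last filler is placed, $g<a_t/\gamma+c$. At that moment $g$ counts both the
jobs of $F$ and the placed jobs outside $H$, and the latter have total weight
$g_t$.
\end{proof}

\section{Proof of Theorems \ref{thm:reduce} and \ref{thm:excess}}
The proof of Theorem~\ref{thm:reduce} adapts known reductions. Delaying the
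supplies to the optimal start times and separating the idle time of the optimal
schedule are steps in \citet{BKO24} and \citet{HM21,HM22}. For unit weights,
\citet{BKO24} also reduce to processing times 0 and 1.

\begin{proof}[Proof of Theorem \ref{thm:reduce}]
Let $T_j=\min\{T\ge0\mid B(T)\ge a(N)-y_j\}$. Unrolling
Algorithm~\ref{alg:list} gives
\begin{equation}\label{eq:list}
 C^{\xo}_l(S)=\max_{j:y_j\ge y_l}
 \Bigl\{T_j+\sum_{k:y_l\le y_k\le y_j}p_k\Bigr\}.
\end{equation}
Let $I_k\ge0$ be the idle time immediately before job $k$ in $\xC^*(S)$. Then
\begin{equation}\label{eq:opt}
 f_S(\xC^*(S))=\Phi^*(\xp)+\sum_{k\in N}I_k(x_k+a_k).
\end{equation}
Given $j$, take the first job $k'$ in $\pi$ with $x_{k'}\le y_j$. By
\eqref{eq:balance}, at least $a(N)-y_j$ units have been supplied when $k'$
starts in $\xC^*(S)$. So $T_j$ is at most this start time, that is,
\[
 T_j\le\sum_{k:x_k>y_j}p_k+\sum_{k:x_k+a_k>y_j}I_k .
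\]
We substitute this into \eqref{eq:list} and use $y_j\ge y_l$ in the sum of idle
times. This yields
\[
 f_S(\xC^{\xo}(S))\le\Phi(\xp)+\sum_{k\in N}I_k\,a(\{l\mid y_l<x_k+a_k\}).
\]
The set $\{l\mid y_l<x_k+a_k\}$ is a nonempty final segment of $\xo$. If $j$ is
its first job, its weight is $y_j+a_j$. Apply Theorem~\ref{thm:prop}(i) with
$i=0$, so that $g_j=y_j$, and with $X$ consisting of $k$ and the jobs that
follow $k$ in $\pi$. We obtain $y_j+a_j\le\rho(x_k+a_k)$. In view of
\eqref{eq:opt}, it remains to prove $\Phi(\xp)\le\rho\,\Phi^*(\xp)$.

Put $\lambda_i=p_i/a_i-p_{i+1}/a_{i+1}$ for $i<n$, and $\lambda_n=p_n/a_n$.
Then $\xp=\sum_i\lambda_i\xa^{(i)}$, and $\lambda_i\ge0$ by
Assumption~\ref{as:sort}. The function $\Phi$ is subadditive and positively
homogeneous, and $\Phi^*$ is linear. Therefore
\[
 \Phi(\xp)\le\sum_i\lambda_i\Phi(\xa^{(i)})
 \le\rho\sum_i\lambda_i\Phi^*(\xa^{(i)})=\rho\,\Phi^*(\xp).\qedhere
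\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:excess}]
For $\xv=\xa^{(i)}$, the expression in braces in the definition of $\Phi$
equals $a(\{k\in H\mid y_k\ge y_l\})+\Delta_j$. Put
\[
 D_l=\max_{j:y_j\ge y_l}\Delta_j,\qquad
 W(\theta)=a(\{l\in N\mid D_l>\theta\}).
\]
Since $D_l\le a(H)$, we have
\begin{equation}\label{eq:phi}
\begin{aligned}
 \Phi(\xa^{(i)})&=\sum_{k\in H}a_k(y_k+a_k)+\sum_{l\in N}a_lD_l\\
 &\le\sum_{k\in H}a_k(y_k+a_k)+\int_0^{a(H)}W(\theta)\,d\theta .
\end{aligned}
\end{equation}
Let $g^*_k$ be the total weight of the jobs outside $H$ that follow $k$ in
$\pi$. Cut $[0,a(H))$ into consecutive left-closed, right-open intervals of
lengths $a_k$, $k\in H$, taken in the order $\pi$. Let $k(\theta)$ be the job
whose interval contains $\theta$.

Fix $\theta\in[0,a(H))$ with $W(\theta)>0$, and write $k=k(\theta)$. Let
$j=j(\theta)$ be the first job in $\xo$ with $\Delta_j>\theta$. Then
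$W(\theta)=y_j+a_j$. The set $H\setminus L_j$ is an initial segment of $H$ in
the order $\pi$, and its weight is at least $\Delta_j>\theta$. So it contains
$k$. Hence $x_k>y_j$ and
\[
 W(\theta)<x_k+a_j .
\]
Let $k'$ be the last job of $H\setminus L_j$ in $\pi$. The jobs of $H$ that
follow $k'$ in $\pi$ are exactly those of $L_j$. Therefore
\[
 g^*_k\ge g^*_{k'}=x_{k'}-a(L_j)>y_j-a(L_j)=
 \begin{cases}
  g_j+\Delta_j&\text{if }j\notin H,\\
  g_j-a_j+\Delta_j&\text{if }j\in H.
 \end{cases}
\]
If $j\notin H$, then $g_k^*>g_j$, and Theorem~\ref{thm:prop}(i) gives
$a_j\le\gamma g^*_k$. If $j\in H$, then $g^*_k\ge\phi_j$. Thus
\[
 W(\theta)\le x_k+\gamma g^*_k+
 \begin{cases}
  0&\text{if }j\notin H,\\
  (a_j-\gamma\phi_j)^+&\text{if }j\in H.
 \end{cases}
\]
A given job $j$ can equal $j(\theta)$ only for $0\le\theta<\Delta_j$.
Integration therefore gives
\begin{equation}\label{eq:int}
 \int_0^{a(H)}W(\theta)\,d\theta
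 \le\sum_{k\in H}a_k(x_k+\gamma g^*_k)+\sum_{j\in H}E_j .
\end{equation}
Put $Q=\sum_{k\in H}a_k^2$, $G=\sum_{k\in H}a_kg_k$ and
$G^*=\sum_{k\in H}a_kg^*_k$. Then $\sum_{k\in H}a_ky_k=P(H)+G$ and
$\sum_{k\in H}a_kx_k=P(H)+G^*$. From \eqref{eq:phi} and \eqref{eq:int},
\[
 \Phi(\xa^{(i)})\le Q+2P(H)+G+\rho G^*+\sum_{j\in H}E_j .
\]
Subtracting $\rho\,\Phi^*(\xa^{(i)})=\rho\,(Q+P(H)+G^*)$ from the right-hand
side leaves exactly $Z(H)$.
\end{proof}

\section{Proof of Theorems \ref{thm:main}, \ref{thm:lower},
and \ref{thm:charge}}
We prove Theorem~\ref{thm:charge} by estimating $Z$ first on single jobs, then
on blocks of jobs, and finally on $H$. Theorem~\ref{thm:main} follows, and the
section ends with the jobs required for Theorem~\ref{thm:lower}.

\begin{lem}\label{lem:job}
Let $j\in H$.
\begin{itemize}
\item[(i)] $\delta_j\le a_j\max\{g_j-\gamma a_j,\ g_j/5\}$. In particular,
$\delta_j\le a_jg_j$.
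\item[(ii)] Suppose that $s=\gamma a_j-g_j\ge0$, and put $d=\Delta_j-s$. Then
either $\delta_j\le-\mu a_js$, or
\[
 0<d<\mu a_j\quad\text{and}\quad
 \delta_j\le-2\mu a_js+\gamma d(\mu a_j-d).
\]
\end{itemize}
\end{lem}
\begin{proof}
We omit the index $j$. If $E=0$, then $\delta=a(g-\gamma a)$ and both
statements hold. Suppose that $E>0$. Then $0\le\phi<a/\gamma$ and
$0<\Delta\le a+\phi-g$. Hence $\delta\le\psi(g)$, where
\[
 \psi(z)=az+(a+\phi-z)(a-\gamma\phi)-\gamma a^2 .
\]
With $\phi$ fixed, $\psi$ is affine in $z$ with slope $\gamma\phi$. Since
$(a+\phi)(a-\gamma\phi)\le a^2$, we have $\psi(0)\le-(\gamma-1)a^2$.

(i) From $\frac45(1+1/\gamma)<\gamma$ we get
$\psi(a+\phi)=a(a+\phi)-\gamma a^2\le a(a+\phi)/5$. Thus $\psi(z)\le az/5$ at
both ends of $[0,a+\phi]$, and so also at $z=g$.

(ii) Put $d'=\phi-(\gamma-1)a$. Then $a-\gamma\phi=\gamma(\mu a-d')$. Hence
$d'<\mu a$ and $\psi(\gamma a)=\gamma d'(\mu a-d')$.

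If $d'\le0$, then $\psi(z)\le-\mu a(\gamma a-z)$ at both ends of
$[0,\gamma a]$. Taking $z=g$ gives $\delta\le-\mu as$.

If $d'>0$, then $\phi>0$. So $\phi=g-a+\Delta$, which means $d'=d$. Moreover
$\gamma\phi>\gamma(\gamma-1)a=2\mu a$. Therefore
\[
 \delta\le\psi(\gamma a)-\gamma\phi s\le\gamma d(\mu a-d)-2\mu as.\qedhere
\]
\end{proof}

All jobs of $H$ are placed during stages $1,\dots,i$. Let $t_1<\dots<t_v$ be
those of these stages that place at least one filler, and put $t_{v+1}=i+1$.
Let $K_0$ be the set of jobs placed before stage $t_1$. For $1\le l\le v$, let
the \emph{block} $K_l$ be the set of jobs of $H$ placed in stages
$t_l,\dots,t_{l+1}-1$. The sets $K_0,\dots,K_v$ partition $H$.

\begin{lem}\label{lem:block}
Let $K=K_l$ with $1\le l\le v$. Put $t=t_l$, $M=a_t$, $s=\gamma M-g_t$ and
$d=\Delta_t-s$. If $Z(K)>0$, then the following statements hold.
\begin{itemize}
\item[(i)] $0<d<\mu M$ and $Z(K)\le\gamma d(\mu M-d)\le M^2/32$.
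\item[(ii)] Every job placed later than $t$ has weight greater than $0.6M$.
\item[(iii)] If $l=v$, then $d\le a(H\setminus K)$.
\end{itemize}
\end{lem}
\begin{proof}
Take $c$ and $F$ from Theorem~\ref{thm:prop}(ii). Then $K=F\cup\{t\}\cup R$,
where $R$ is the set of targets placed in stages $t+1,\dots,t_{l+1}-1$. These
stages place no job outside $H$. So each $j\in R$ has $g_j=g_t=\gamma M-s$, and
it also has $a_j\ge c$. Since $\gamma M=2M/\gamma$, Theorem~\ref{thm:prop}(ii)
gives
\begin{equation}\label{eq:slack}
 s>a(F)+(M/\gamma-c),\qquad M/\gamma-c>0 .
\end{equation}

Enumerate $R$ in an arbitrary order. For $j\in R$, let $m_j$ be the total
weight of $j$ and its predecessors in this enumeration, and put
\[
 \nu_j=\delta_j-(\gamma-1)a_j(M+m_j-a_j).
\]
We have $P(K)\ge Ma(F)+\sum_{j\in R}a_j(M+m_j-a_j)$. For $j\in F$,
Lemma~\ref{lem:job}(i) and $g_j<M/\gamma$ give
$\delta_j-(\gamma-1)Ma_j\le\mu Ma_j$. Hence
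\begin{equation}\label{eq:block}
 Z(K)\le\delta_t+\mu Ma(F)+\sum_{j\in R}\nu_j .
\end{equation}
For $j\in R$, Lemma~\ref{lem:job}(i) and $\gamma/5-(\gamma-1)<-1/8$ give
\begin{equation}\label{eq:nu}
 \nu_j\le a_j\max\{M-s-a_j-(\gamma-1)m_j,\ -M/8\}.
\end{equation}
By \eqref{eq:slack} we have $s+a_j\ge s+c>M/\gamma$, and so
\begin{equation}\label{eq:nu2}
 \nu_j\le(\gamma-1)\,a_j\,(M/\gamma-m_j)^+ .
\end{equation}
Here $m_j\ge c$, and the jobs with $m_j<M/\gamma$ have total weight less than
$M/\gamma$. Thus $\sum_{j\in R}\nu_j\le\mu M(M/\gamma-c)$. Now \eqref{eq:slack}
and \eqref{eq:block} give $Z(K)\le\delta_t+\mu Ms$.

Since $Z(K)>0$, the first alternative of Lemma~\ref{lem:job}(ii) fails for job
$t$. Therefore $0<d<\mu M$ and
\begin{equation}\label{eq:target}
 \delta_t\le-2\mu Ms+\gamma d(\mu M-d).
\end{equation}
It follows that
\[
 0<Z(K)\le\gamma d(\mu M-d)-\mu Ms,\qquad
 \gamma d(\mu M-d)\le\frac{\gamma\mu^2}{4}M^2<\frac{M^2}{32}.
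\]
This proves (i). It also shows that $s<\gamma\mu M/4<0.104M$. Hence
$c>M/\gamma-s>0.6M$, which proves (ii).

For (iii), let $l=v$ and $h=a(H\setminus K)$, and suppose that $d>h$. The jobs
of $H$ that follow $t$ in $\xo$ are those of $F\cup(H\setminus K)$. The
definition of $\Delta_t$ gives
\[
 a(L_t)=M+h+a(F)-d-s<M .
\]
So $t\notin L_t$, and
\[
 a(L_t\cap R)\ge a(L_t)-h-a(F)=M-d-s>M/\gamma-s>0 .
\]
By (ii), two jobs of $R$ together weigh more than $M$. Thus $L_t\cap R$
consists of a single job $r$, and $a_r\ge M-d-s$.

Choose the enumeration of $R$ so that $r$ comes first. Every other $j\in R$
then has $m_j>1.2M$, and $\nu_j\le0$ by \eqref{eq:nu2}. We claim that
\begin{equation}\label{eq:r}
 \nu_r\le\mu Ms-\gamma d(\mu M-d).
\end{equation}
By \eqref{eq:nu}, $\nu_r\le\max\{a_r\beta,\,-a_rM/8\}$, where
\[
 \beta=M-s-\gamma a_r\le(\gamma-1)s-\gamma(\mu M-d).
\]
The term $-a_rM/8$ is less than $-M^2/32$, and hence less than the right-hand
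side of \eqref{eq:r}. For the other term, note that $d<\mu M<a_r$. Put
$\omega=d$ if $\beta\le0$, and $\omega=a_r$ if $\beta>0$. In the second case
$a_r<M/\gamma$. So in both cases $d\le\omega\le M/\gamma$, and
\[
 a_r\beta\le\omega\beta\le\omega(\gamma-1)s-\omega\gamma(\mu M-d)
 \le\mu Ms-\gamma d(\mu M-d).
\]
This proves \eqref{eq:r}. Substituting \eqref{eq:target} and \eqref{eq:r} into
\eqref{eq:block} gives $Z(K)\le\mu M(a(F)-s)<0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:charge}]
Every $j\in K_0$ has $g_j=0$, so $Z(K_0)\le0$ by Lemma~\ref{lem:job}(i). This
settles the case $v=0$. Let $v\ge1$, $M=a_{t_v}$ and $h=a(H\setminus K_v)$. The
sum $P(H)$ includes the pairs within each $K_l$, and also the pairs formed by
$t_v$ and a job of $H\setminus K_v$. Hence
\begin{equation}\label{eq:sum}
 Z(H)\le\sum_{l=1}^vZ(K_l)-(\gamma-1)Mh .
\end{equation}
Suppose that $1\le l<v$ and $Z(K_l)>0$. Then $a_{t_l}\le h$, and $a_{t_l}<2M$
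by Lemma~\ref{lem:block}(ii). Lemma~\ref{lem:block}(i) gives
$Z(K_l)\le a_{t_l}\min\{h,2M\}/32$. Summing over these blocks, we get
\[
 \sum_{l=1}^{v-1}Z(K_l)\le\frac{h\min\{h,2M\}}{32}.
\]
For the last block, there is $d\in[0,h]$ such that
$Z(K_v)\le(\gamma-1)Md-\gamma d^2$. Indeed, we take $d=0$ if $Z(K_v)\le0$, and
otherwise we use Lemma~\ref{lem:block}(i) and (iii).

If $h\le2d$, then
\[
 \sum_{l=1}^vZ(K_l)\le d^2/8+(\gamma-1)Md-\gamma d^2\le(\gamma-1)Mh .
\]
If $h>2d$, then
\[
 \sum_{l=1}^vZ(K_l)\le Mh/16+(\gamma-1)Mh/2\le(\gamma-1)Mh .
\]
In both cases \eqref{eq:sum} gives $Z(H)\le0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Theorems~\ref{thm:excess} and \ref{thm:charge} establish the hypothesis of
Theorem~\ref{thm:reduce}, which gives the ratio $\rho=1+\sqrt2$.

To implement Algorithm~\ref{alg:order}, sort the jobs once by $p_j/a_j$ and
once by $a_j$. A pointer that moves forward through the second list finds a
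lightest unplaced job. There are $n$ stages and $n$ placements, so the work
after sorting is $O(n)$. The test in line~\ref{line:test} is done exactly by
squaring both sides.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Choose an integer $m>1/\epsilon$ and put $\eta=(\gamma-1)/m$. There are $m$
\emph{light} jobs of weight $\eta$, and three \emph{heavy} jobs of weights
\[
 2-\gamma,\qquad 1,\qquad \gamma .
\]
The total weight is $2+\gamma$. The job of weight $\gamma$ has processing time
1. Every other job has processing time $\xi>0$, where $\xi$ is so small that
\begin{equation}\label{eq:xi}
 \frac{2+\gamma}{\gamma+(2+\gamma)(m+2)\xi}>\rho-\epsilon .
\end{equation}
This is possible because $(2+\gamma)/\gamma=\rho$.

Let $\xo$ be any order, and let $y_j$ be the total weight following $j$ in
$\xo$. Suppose that a job $j$ and a proper subset $X\subset N$ satisfy
$a(X)>y_j$. Supply $a(N)-a(X)$ units at time 0 and $a(X)$ units at time $u>0$.
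In the order $\xo$, job $j$ cannot start before $u$, so the cost is at least
$u(y_j+a_j)$. Processing $N\setminus X$ first costs at most
$u\,a(X)+a(N)\sum_kp_k$. Hence a sufficiently large $u$ gives the required
instance, provided that
\begin{equation}\label{eq:jump}
 \frac{y_j+a_j}{a(X)}\ge\rho-\frac1m .
\end{equation}
Let $k$ be the last heavy job in $\xo$. We distinguish four cases.

\emph{Case 1: only $l<m$ light jobs follow $k$.} Take $j=k$, and let $X$
consist of $l+1$ light jobs. The left-hand side of \eqref{eq:jump} is at least
\[
 \frac{l\eta+2-\gamma}{(l+1)\eta}
 \ge1+\frac{2-\gamma-\eta}{\gamma-1}=\rho-\frac1m .
\]

\emph{Case 2: all light jobs follow $k$, and $a_k\ge1$.} Take $j=k$, and let
$X$ consist of the job of weight $2-\gamma>\gamma-1=y_k$. The left-hand side of
\eqref{eq:jump} is at least $\gamma/(2-\gamma)=\rho$.

In the remaining cases, the jobs of weights 1 and $\gamma$ occupy the first two
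positions of $\xo$.

\emph{Case 3: the job of weight $\gamma$ is second.} Take this job as $j$, so
that $y_j=1$. Let $X$ consist of the job of weight 1 and one light job. The
left-hand side of \eqref{eq:jump} is $\rho/(1+\eta)\ge\rho-\rho\eta=\rho-1/m$.

\emph{Case 4: the job of weight $\gamma$ is first.} Supply the whole resource
at time 0. In the order $\xo$ every job completes at time 1 or later, so the
cost is at least $2+\gamma$. Processing the job of weight $\gamma$ last costs
at most $\gamma+(2+\gamma)(m+2)\xi$. By \eqref{eq:xi}, the ratio exceeds
$\rho-\epsilon$.
\end{proof}

\end{document}
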